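\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Ll}{\mathcal L}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cosupp}{cosupp}
\DeclareMathOperator{\Ker}{Ker}

\title{The Geometry of Sparse Analysis Regularization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis $\ell^1$ penalty underlies the Lasso, the Fused Lasso and discrete
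Total Variation. Dupuis and Vaiter showed that a single sign vector describes the
smallest face through a point of its unit sphere, in any affine section of its
unit ball, for an arbitrary dictionary. We prove this theorem in three short
paragraphs, starting from the definitions. The face is cut out of an affine
subspace by inequalities that are all strict at the given point, and every
assertion is read off from this description. No polyhedral theory, calculus of
relative interiors or duality is needed. We also give short self-contained proofs
of their two other theorems, which characterize the solution sets of the
penalized least squares problem.
\end{abstract}

\section{Introduction}

Sparse analysis regularization, or generalized Lasso, is the problem
\begin{equation}\label{eq:pb}
  \min_{x\in\R^n}\ \Ll(x)=\tfrac12\|y-\Phi x\|_2^2+\lambda R(x),
  \qquad R(x)=\|D^*x\|_1 .
\end{equation}
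The data $y\in\R^q$, the operator $\Phi\in\R^{q\times n}$, the dictionary
$D\in\R^{n\times p}$ and the parameter $\lambda>0$ are arbitrary throughout. For
$r\ge0$, write $B_r=\{R\le r\}$ and $\partial B_r=\{R=r\}$. The solution set
of~\eqref{eq:pb} is a section $\A\cap B_r$ of a ball by an affine subspace $\A$,
which leads to the question:
\begin{quote}
\emph{How much of the facial structure of $\A\cap B_r$ can be read from the
signs of $D^*x$?}
\end{quote}
Take for instance $R(x)=|x_2-x_1|+|x_3-x_2|$ and $\A=\{x_1=0,\ x_3=1\}$. Then
$\A\cap B_1$ is the segment $\{(0,t,1):0\le t\le1\}$. Its two endpoints carry the
signs $(0,1)$ and $(1,0)$, and its relative interior carries the sign $(1,1)$.
The main theorem of Dupuis and Vaiter~\cite[Theorem~2.16]{DV} says that this
picture is general. Our aim is a simpler proof of it.

\subsection{Previous works}

\paragraph{The original proof.}
The argument of~\cite{DV} has three stages. It first represents $B_1$ by $3^p$
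inequalities and determines the faces of $B_1$. It then transfers the result to
$\A\cap B_1$. Finally, it treats the tangent case $\A\cap B_1\subset\partial B_1$
by examining all the sign vectors that extend the given one. This takes seven
preliminary statements (Proposition~2.4 and Lemmas~2.3, 2.5, 2.7, 2.8, 2.14 and
2.15 there). It also uses two outside results: the formula for the relative
interior of an intersection, and the fact that proper faces of a polyhedron are
exposed.

\paragraph{Signs and patterns.}
Barbara, Jourani and Vaiter~\cite[Theorem~2]{BJV} had shown that, when
$\Ker\Phi\cap\Ker D^*=\{0\}$, the relative interior of the solution set consists
of the solutions of maximal support. Both~\cite{BJV} and~\cite{DV} use, as we do,
that nonzero signs survive small perturbations. For general polyhedral penalties,
the sets on which the subdifferential is constant are described through normal
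cones in~\cite[Theorem~3.2]{GSST} and~\cite[Proposition~2.1]{EDA}. Faces of
intersections of general convex sets are treated in~\cite[Section~5]{Weis}. These
results can replace stages of the original proof, at the price of importing
their own proofs.

\paragraph{Classical convexity.}
The ingredients of our proof are old. Describing a relative interior by strict
inequalities is standard in linear programming~\cite[Chapter~8]{Sch}. Prolonging
a segment to compare two faces is the argument of~\cite[Theorems~6.4
and~18.1]{Roc}. We reprove the little that we need.

\paragraph{Prescribed solutions.}
For $D=\mathrm{Id}$, Lorenz~\cite{Lor} builds data $y$ with a prescribed solution
from a dual certificate, and proposes to compute that certificate by least
squares over a box. The same formula for $y$ is used in~\cite{DV}; see
also~\cite[Proposition~4.2]{GSST}. The idea that a nonzero residual in such a
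least squares problem gives a descent direction is taken from Dax~\cite{Dax}.

\subsection{Contributions}

The three theorems below and their corollaries are due to Dupuis and Vaiter, up
to small extensions. Our contribution lies in the proofs, none of which relies on
a statement of~\cite{DV}.

\paragraph{Sections of the ball.}
Theorem~\ref{thm:main} is~\cite[Theorem~2.16]{DV} in full, stated for every
radius $r\ge0$. The three stages above are avoided as follows.
\begin{itemize}
\item We write down the affine hull of the face inside $\A$ directly. The faces
of $B_1$ are not studied first, so there is nothing to transfer.
\item The tangent case reduces to the fact that an affine function with a local
minimum is constant. This also reveals the exact hypothesis under which its
formulas hold (Remark~\ref{rmk:sharp}).
\end{itemize}

\paragraph{Solution sets.}
Theorems~\ref{thm:sol} and~\ref{thm:converse} are the two theorems
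of~\cite[Section~3]{DV}.
\begin{itemize}
\item Solutions exist by a compactness argument, without recession functions.
\item Every tangent section is shown to be a solution set without dual cones or
subdifferential calculus, and with no separate case for $r=0$.
\end{itemize}

\subsection{Notations}

\paragraph{Signs.}
For $u\in\R^p$, $\sign(u)\in\{-1,0,1\}^p$ is taken entrywise, $\supp(u)$ is the
set of indices of the nonzero entries, and $\cosupp(u)$ is its complement. We
write $s\preceq s'$ if $s_i\in\{0,s'_i\}$ for all $i$. The columns of $D$ are
$d_1,\dots,d_p$, its transpose is $D^*$, and
$\Ker D_J^*=\{x:\dotp{d_j}{x}=0\text{ for all }j\in J\}$.

\paragraph{Convex sets.}
Put $(z,z')=\{(1-t)z+tz':0<t<1\}$, where $z=z'$ is allowed. A \emph{face} of a
convex set $C$ is a convex subset $F$ such that, whenever $z,z'\in C$ and
$(z,z')$ meets $F$, both $z$ and $z'$ lie in $F$. A point $x$ is \emph{extreme}
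if $\{x\}$ is a face. We denote by $\aff(C)$ the affine hull of $C$, by $\dir(C)$
the linear subspace parallel to it, and by $\ri(C)$ the interior of $C$ in
$\aff(C)$. Taking $z'=x+\varepsilon(x-z)$ with $\varepsilon>0$ small shows that
\begin{equation}\label{eq:prolong}
  x\in\ri(C),\ z\in C\quad\Longrightarrow\quad
  x\in(z,z')\ \text{ for some } z'\in C .
\end{equation}

\section{The ball of the analysis regularizer}\label{sec:ball}

We express the sign conditions as linear constraints in
Section~\ref{sec:signs}, prove the main theorem in Section~\ref{sec:main}, and
draw consequences in Section~\ref{sec:cons}.

\subsection{Preliminaries on sign vectors}\label{sec:signs}

To a point $\bar x\in\R^n$ we attach
\[
  \bar s=\sign(D^*\bar x),\quad \bar I=\supp(\bar s),\quad
  \bar J=\cosupp(\bar s),\quad V=\Ker D^*_{\bar J},\quad
  \ell(x)=\dotp{D\bar s}{x},
\]
and the two sets
\begin{align*}
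  K&=\{x:\sign(D^*x)\preceq\bar s\}
    =\{x\in V:\bar s_i\dotp{d_i}{x}\ge0\text{ for all }i\in\bar I\},\\
  K_+&=\{x:\sign(D^*x)=\bar s\}
    =\{x\in V:\bar s_i\dotp{d_i}{x}>0\text{ for all }i\in\bar I\}.
\end{align*}
Thus $\bar x\in K_+\subset K\subset V$, and $K_+$ is open in $V$. For each $i$ we
have $\bar s_i\dotp{d_i}{x}\le|\dotp{d_i}{x}|$, with equality exactly when
$\dotp{d_i}{x}$ has sign $0$ or $\bar s_i$. Summing over $i$ gives
\begin{equation}\label{eq:contact}
  \ell\le R\quad\text{on }\R^n,\qquad\text{and}\qquad K=\{\ell=R\}.
\end{equation}

\subsection{Affine sections of the ball}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $r\ge0$, let $\A$ be an affine subspace and let
$\bar x\in\A\cap\partial B_r$. With the notation above, set
$\bar G=\A\cap B_r\cap\{x:\dotp{D\bar s}{x}=r\}$.
\begin{enumerate}[(i)]
\item Among the faces of $\A\cap B_r$, the set $\bar G$ is the smallest one that
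contains $\bar x$, and the only one whose relative interior contains $\bar x$.
\item One has
\[
  \bar G=\A\cap\partial B_r\cap K,\qquad
  \ri(\bar G)=\A\cap\partial B_r\cap K_+,
\]
\[
  \dir(\bar G)=\dir(\A)\cap(D\bar s)^\perp\cap\Ker D^*_{\bar J}.
\]
\item If $\A\cap B_r\subset\partial B_r$, then
\[
  \bar G=\A\cap K,\qquad \ri(\bar G)=\A\cap K_+,\qquad
  \dir(\bar G)=\dir(\A)\cap\Ker D^*_{\bar J}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the affine subspace $E=\A\cap V\cap\{\ell=r\}$, which contains $\bar x$.

(ii) Since $\ell\le R$, a point $x\in\A$ lies in $\bar G$ if and only if
$\ell(x)=R(x)=r$. By~\eqref{eq:contact}, this means that
$\bar G=\A\cap\partial B_r\cap K=E\cap K$. The subset $E\cap K_+$ of $\bar G$ is
open in $E$ and contains $\bar x$. Hence $\aff(\bar G)=E$, which gives
$\dir(\bar G)$, and $E\cap K_+\subset\ri(\bar G)$. Conversely,
by~\eqref{eq:prolong}, any $x\in\ri(\bar G)$ lies in $(\bar x,z')$ for some
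$z'\in\bar G$. The inequalities defining $K$ hold at $z'$ and are strict at
$\bar x$, so they are strict at $x$. Therefore
$\ri(\bar G)=E\cap K_+=\A\cap\partial B_r\cap K_+$.

(i) On $\A\cap B_r$ we have $\ell\le r$, so if $\ell=r$ inside a segment of this
set, then $\ell=r$ at both ends. Thus $\bar G$ is a face, and
$\bar x\in\ri(\bar G)$ by~(ii). If $F,F'$ are faces with $\bar x\in F$ and
$\bar x\in\ri(F')$, then $F'\subset F$: for $z\in F'$,
\eqref{eq:prolong} gives $\bar x\in(z,z')$ with $z'\in F'$, so $z\in F$. Taking
$F'=\bar G$ proves minimality. Taking $F=\bar G$ then proves uniqueness.

(iii) The hypothesis says that $R\ge r$ on $\A$. The points of $\A\cap V$ near
$\bar x$ lie in $K_+$, so they satisfy $\ell(x)=R(x)\ge r=\ell(\bar x)$. An
affine function with a local minimum is constant, hence $\ell=r$ on $\A\cap V$,
that is, $E=\A\cap V$. Substitute this in $\bar G=E\cap K$,
$\ri(\bar G)=E\cap K_+$ and $\aff(\bar G)=E$.
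\end{proof}

\begin{remark}\label{rmk:sharp}
The formulas in~(iii) hold if and only if $\bar x$ minimizes $R$ on $\A\cap V$.
The proof used nothing more. Conversely, the last formula gives $E=\A\cap V$, so
$R\ge\ell=r$ there. This condition is strictly weaker than
$\A\cap B_r\subset\partial B_r$. For $D=\mathrm{Id}$, $\bar x=(1,0)$ and
$\A=\bar x+\R(2,1)$, we have $\A\cap V=\{\bar x\}$, although $\A$ contains
$(0,-\frac12)$.
\end{remark}

\subsection{Consequences for faces and extreme points}\label{sec:cons}

\begin{corollary}\label{cor:faces}
Let $r\ge0$ and let $\A$ be an affine subspace.
\begin{enumerate}[(a)]
\item A point $\bar x\in\A\cap\partial B_r$ is extreme in $\A\cap B_r$ if and
only if $\dir(\A)\cap(D\bar s)^\perp\cap\Ker D^*_{\bar J}=\{0\}$.
\item The map $\bar s\mapsto\bar G$ is an order isomorphism from the signs
attained on $\A\cap\partial B_r$ onto the nonempty faces of $\A\cap B_r$
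contained in $\partial B_r$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem~\ref{thm:main}(i), $\{\bar x\}$ is a face exactly when
$\bar G=\{\bar x\}$, that is, when $\dir(\bar G)=\{0\}$.

(b) A nonempty convex subset of $\R^n$ has a relative interior
point~\cite[Theorem~6.2]{Roc}, so the map is onto by Theorem~\ref{thm:main}(i).
For two points $\bar x_1,\bar x_2\in\A\cap\partial B_r$, parts (i) and (ii) give
$\bar G_1\subset\bar G_2\Leftrightarrow\bar x_1\in\bar G_2
\Leftrightarrow\bar s_1\preceq\bar s_2$. In particular the map is injective.
\end{proof}

The description of the faces of $B_1$ itself is the special case $\A=\R^n$,
$r=1$.

\section{The solution set of the regularized problem}

Let $X$ be the set of minimizers of~\eqref{eq:pb}. We show that $X$ is a tangent
section of a ball, apply Section~\ref{sec:ball} to it, and then prove that every
tangent section arises in this way.

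\subsection{The solution set as a section of the ball}

\begin{theorem}\label{thm:sol}
The set $X$ is a nonempty convex polyhedron. For any $\bar x\in X$, with
$r=R(\bar x)$ and $\A=\bar x+\Ker\Phi$, one has
$X=\A\cap B_r\subset\partial B_r$.
\end{theorem}

\begin{proof}
The function $(a,b)\mapsto\frac12\|y-a\|_2^2+\lambda\|b\|_1$ is continuous and
has compact sublevel sets. It therefore attains its minimum on the closed
subspace $\{(\Phi x,D^*x):x\in\R^n\}$, and $X\ne\emptyset$. For $x,\bar x\in X$,
the parallelogram law and the convexity of $R$ give
\[
  \min\Ll\le\Ll\Big(\frac{x+\bar x}{2}\Big)
  \le\min\Ll-\tfrac18\|\Phi(x-\bar x)\|_2^2 ,
\]
so $X\subset\A$. On $\A$, the function $\Ll-\lambda R$ is constant. Hence $X$ is
the set of minimizers of $R$ on $\A$, and the minimal value is $r$. This says
that $X=\A\cap B_r\subset\partial B_r$. This set is a convex polyhedron because
$R(x)=\max_{s\in\{-1,1\}^p}\dotp{Ds}{x}$.
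\end{proof}

The midpoint step is the usual strict convexity argument;
compare~\cite[Lemma~1]{Tib} and~\cite[Section~3.1]{DV}.

\subsection{Consequences for the solution set}

\begin{corollary}
Let $\bar x\in X$. The smallest face of $X$ containing $\bar x$ is
$(\bar x+\Ker\Phi)\cap K$. Its relative interior is $(\bar x+\Ker\Phi)\cap K_+$
and its direction is $\Ker\Phi\cap\Ker D^*_{\bar J}$. This face equals $X$ if and
only if $\bar x\in\ri(X)$. The point $\bar x$ is extreme in $X$ if and only if
$\Ker\Phi\cap\Ker D^*_{\bar J}=\{0\}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sol}, parts (i) and (iii) of Theorem~\ref{thm:main} apply
with $\A=\bar x+\Ker\Phi$.
\end{proof}

\subsection{Arbitrary tangent sections as solution sets}

The next proof combines the construction of~\cite{Lor} with the descent argument
of~\cite{Dax}.

\begin{theorem}\label{thm:converse}
Let $r\ge0$ and let $\A$ be an affine subspace with
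$\emptyset\ne\A\cap B_r\subset\partial B_r$. Take any $\lambda>0$ and any $\Phi$
with $\Ker\Phi=\dir(\A)$, for example the orthogonal projector onto
$\dir(\A)^\perp$. Then $X=\A\cap B_r$ for some $y$.
\end{theorem}

\begin{proof}
Fix $\bar x\in\A\cap B_r$, so that $R(\bar x)=r=\min_\A R$. Let
$Q=\{v\in[-1,1]^p:v_i=\bar s_i\text{ for }i\in\bar I\}$. Every $v\in Q$ satisfies
$\dotp{Dv}{\cdot}\le R$ and $\dotp{Dv}{\bar x}=r$. Let $\Pi$ be the orthogonal
projector onto $\dir(\A)$, let $u$ minimize $\|\Pi Dv\|_2^2$ over the compact
convex set $Q$, and put $h=\Pi Du$. The derivative of this quadratic at $u$ in
the direction $v-u$ is nonnegative, that is,
\[
  \dotp{Dv}{h}\ge\|h\|_2^2\qquad\text{for all }v\in Q .
\]
For $t>0$ small, the point $x=\bar x-th\in\A$ has $v=\sign(D^*x)\in Q$. Hence
\[
  r\le R(x)=\dotp{Dv}{\bar x-th}\le r-t\|h\|_2^2 ,
\]
and $h=0$. So $Du$ is orthogonal to $\Ker\Phi$, and $Du=\Phi^*\beta$ for some
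$\beta$. Set $y=\Phi\bar x+\lambda\beta$. Expanding the square gives, for all
$x\in\R^n$,
\[
  \Ll(x)-\Ll(\bar x)
  =\tfrac12\|\Phi(x-\bar x)\|_2^2+\lambda\big(R(x)-\dotp{Du}{x}\big)\ge0 .
\]
Thus $\bar x\in X$, and Theorem~\ref{thm:sol} yields $X=\A\cap B_r$.
\end{proof}

\begin{corollary}
Let $r>0$, let $H$ be a supporting hyperplane of $B_r$, and let $\A$ be an affine
subspace meeting $F=B_r\cap H$. Then $\A\cap F$ is the solution set
of~\eqref{eq:pb} for some $y$, $\lambda$ and $\Phi$ with
$\Ker\Phi\subset\dir(\A)$.
\end{corollary}

\begin{proof}
The hyperplane $H$ misses the open set $\{R<r\}\subset B_r$, so
Theorem~\ref{thm:converse} applies to $\A\cap H$.
\end{proof}

In the example of the introduction, take $\bar x=(0,\frac12,1)$ and
$\Phi x=(x_1,x_3)$. Then $u=(1,1)$, $Du=(-1,0,1)$ and $\beta=(-1,1)$. The segment
is therefore the solution set for $y=(-\lambda,1+\lambda)$.

\section{Conclusion}

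The theorem of Dupuis and Vaiter follows from two facts. The linear form
$\dotp{D\bar s}{\cdot}$ lies below the regularizer and touches it exactly on $K$,
and the inequalities defining $K$ in $\Ker D^*_{\bar J}$ are strict at $\bar x$.
Both facts survive restriction to any affine subspace through $\bar x$. This is
why the ball, its sections and the solution sets are all covered by one argument,
with no assumption on $D$ or $\Phi$.

\end{document}
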